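\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\date{}

\begin{document}

\begin{center}
\textbf{\Large Hall's Theorem without a boundary condition: on how many Borel sets is a bootstrap Edgeworth expansion valid?}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip 0.2truein
\begin{center}
\textbf{Abstract}
\end{center}
Hall's (1992) theorem on Edgeworth expansions of bootstrap distributions, and its multivariate version due to Wood (2025), concern sets with thin boundaries. Some restriction is unavoidable, since a bootstrap distribution is discrete. We show that, under a mild smoothness condition on the population, it is enough to restrict the number of sets. For a population with a density, the expansion holds simultaneously on any $n^{(1/2-\epsilon)n}$ Borel sets chosen in advance, and it can fail on $n^{(1/2+\epsilon)n}$ sets. If the characteristic function decays polynomially, the critical number of sets for the expansion with $\nu$ correction terms is
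\[
\left\{\frac{2\pi+o(1)}{e(\nu+1)}\,\frac{n}{\log n}\right\}^{n/2}.
\]
For countable classes, the critical Vapnik--Chervonenkis dimension is of exact order $n$. The positive results cover multivariate smooth functions of means, including Studentized statistics.

\section{Introduction}

Edgeworth expansions for the sampling distribution of a smooth function of means come in two strengths. Under Cram\'er's condition they hold on sets with thin boundaries. If a convolution power of the population has an absolutely continuous component, they hold uniformly over all Borel sets. See Bhattacharya and Rao (1976) and Bhattacharya and Ghosh (1978).

For bootstrap distributions, the results known to us are all of the first kind. Following Singh (1981), Hall (1992, Theorem 5.1) obtained expansions of every order on half-lines. Wood (2025) extended Hall's theorem to $q$-dimensional statistics and translation-invariant classes $\mathcal B$ for which
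\begin{equation}
\sup_{B\in\mathcal B}\int_{(\partial B)^\epsilon}\phi_{0,V}(x)\,dx=O(\epsilon),\qquad \epsilon\downarrow0,
\label{boundary}
\end{equation}
where $(\partial B)^\epsilon$ is the $\epsilon$-neighbourhood of the boundary of $B$ and $\phi_{0,V}$ is a normal density. Song (2018, Theorem 3.1) admits any Borel set, but his error bound contains an integral of the form (\ref{boundary}), so it does not tend to zero when $\partial B$ has positive measure. The high-dimensional results of Zhilova (2020) and Koike (2024) concern balls, half-spaces and rectangles.

There is an obvious reason for this difference. The bootstrap distribution gives mass one to a finite set, to which the expansion gives mass zero. However, that set depends on the data. This suggests a question which does not seem to have been asked. If the sets are chosen before the sample is drawn, is (\ref{boundary}) needed at all? If it is not, how many sets does it take to detect that the bootstrap distribution is discrete?

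We show that, for populations with a smooth component, (\ref{boundary}) may be replaced by a very generous bound on the size of the class, and we determine how large that bound can be. The usual smoothing inequalities are of no use for a general Borel set. Instead we estimate a high moment of the error caused by smoothing, by drawing about $n/\log n$ resamples at once. (The use of two independent replicates to study a conditional distribution goes back to Hoeffding, 1952.) Only those configurations contribute in which the resampling counts satisfy an approximate linear relation involving every resample. The probability of such a relation determines the critical number of sets.

The results are stated in Section 2, and Section 3 contains the definitions used in the proofs. In Section 4 we estimate the probability of a linear relation, and in Section 5 we deduce the moment bound. Section 6 deals with the smoothed bootstrap distribution by classical methods. The two theorems are proved in Sections 7 and 8, and Section 9 contains some discussion.

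\section{Notation, assumptions and main results}

\subsection{Notation and assumptions}

Let $\mathcal X=\{X_1,\ldots,X_n\}$ be an IID sample from a distribution $F$ on $\mathbb R^d$ with mean $\mu$ and covariance matrix $V$. Write $\bar X$, $\hat V$, $\{\hat\kappa_r\}$ and $\hat\chi$ for the mean, covariance matrix, cumulants and characteristic function of the empirical distribution. Let $\bar X^*$ be the mean of a resample of size $n$ drawn with replacement from $\mathcal X$. The statistic of interest is
\[
T^*=n^{1/2}g(\bar X^*;\bar X),
\]
where $g:\mathbb R^d\times\mathbb R^d\to\mathbb R^q$ is Borel measurable. Fix an integer $\nu\ge1$ and a number $\lambda\ge1$, and put $s=\max(\nu+3,d+1)$. Our first assumption is of the usual type.

\medskip
\noindent\textbf{(A)} $E\|X_1\|^{2\lambda s}<\infty$ and $V$ is positive definite. Near $(\mu,\mu)$, the function $g$ has continuous partial derivatives of order $\nu+3$ and satisfies $g(y;y)=0$. Its Jacobian with respect to the first argument has rank $q$ at $(\mu,\mu)$.
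\medskip

For a finite signed measure $G$, write $\chi_G(t)=\int\exp(it^\top x)G(dx)$. We say that a probability measure $G$ has \emph{polynomial decay} if $|\chi_G(t)|\le C(1+\|t\|)^{-\alpha}$ for some $C,\alpha>0$. For $0<\theta\le1$, our smoothness assumption is as follows.

\medskip
\noindent\textbf{(S$_\theta$)} $F\ge F_0$, where $F_0$ is a measure of mass $\theta$ which is absolutely continuous with respect to some probability measure $G$ with polynomial decay.
\medskip

Taking $G$ to be normal shows that (S$_\theta$) holds if $F$ has an absolutely continuous component of mass $\theta$. More generally, it holds for the law of $\psi(Z)$ if $Z$ has such a component and $1,\psi_1,\ldots,\psi_d$ are linearly independent polynomials. In that case we take $G$ to be the image of a normal law under $\psi$, which has polynomial decay by van der Corput's lemma (Stein, 1993, Chapter VIII). This covers, for example, the vector $(Z,Z^2)$ which underlies the Studentized mean. Condition (S$_\theta$) implies Cram\'er's condition, because a high convolution power of $G$, and hence of $F_0$, has a density.

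Let $Q$ be the conditional law of $n^{1/2}(\bar X^*-\bar X)$. In the notation of Bhattacharya and Rao (1976), its Edgeworth expansion is
\[
\hat\Gamma=\sum_{j=0}^\nu n^{-j/2}P_j(-\Phi_{0,\hat V}:\{\hat\kappa_r\}).
\]
The Edgeworth expansion of $T^*$ is a signed measure $\hat\Psi$ on $\mathbb R^q$ with density $\phi_{0,\hat\Sigma}(x)\{1+\sum_{j=1}^\nu n^{-j/2}\hat p_j(x)\}$, where the $\hat p_j$ are polynomials. It is obtained from $\hat\Gamma$ by the change of variables recalled in the proof of Lemma 5. Bhattacharya and Ghosh (1978) showed that this gives the same expansion as the method of approximate cumulants. We put $\hat\Psi=0$ for samples at which it is undefined. For a class $\mathcal B$ of Borel subsets of $\mathbb R^q$, define
\[
D_n(\mathcal B)=\sup_{B\in\mathcal B}\big|P(T^*\in B\mid\mathcal X)-\hat\Psi(B)\big|.
\]

The cardinality of $\mathcal B$ is written $|\mathcal B|$. Its VC (Vapnik--Chervonenkis) dimension is the largest size of a finite set which is shattered, meaning that each of its subsets is cut out by a member of $\mathcal B$. The letter $C$ denotes positive constants which may change from line to line and do not depend on $n$, the sample or the sets. All estimates are for sufficiently large $n$. Finally, put
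\[
c_\nu=\frac{2\pi}{e(\nu+1)}.
\]

\subsection{The main results}

\noindent\textbf{Theorem 1}. \textit{Assume (A) and (S$_\theta$). There exist constants $C_0,c_*>0$ such that
\begin{equation}
P\left\{D_n(\mathcal B_n)>C_0n^{-(\nu+1)/2}\right\}=O(n^{-\lambda})
\label{main}
\end{equation}
for every sequence of non-random classes $\mathcal B_n$ of Borel subsets of $\mathbb R^q$ which satisfies one of the following conditions.
\begin{enumerate}
\item[(i)] $|\mathcal B_n|\le n^{cn/2}$ for some $c<\theta$.
\item[(ii)] $|\mathcal B_n|\le(cn/\log n)^{n/2}$ for some $0<c<c_\nu$, and $F$ itself has polynomial decay.
\item[(iii)] $\mathcal B_n$ is countable and has VC dimension at most $c_*n$.
\end{enumerate}}

All three bounds are sharp, the third up to a constant factor, already for the mean of a scalar sample.

\medskip
\noindent\textbf{Theorem 2}. \textit{Let $d=q=1$ and $T^*=n^{1/2}(\bar X^*-\bar X)$. Assume (A), and let $1-\theta$ be the total mass of the atoms of $F$. In each of the following cases there exist finite non-random classes $\mathcal B_n$, whose members are unions of intervals, with the stated properties.
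\begin{enumerate}
\item[(i)] For any $c>\theta$: $|\mathcal B_n|\le n^{cn/2}$ and $P\{D_n(\mathcal B_n)>1/13\}\to1$.
\item[(ii)] For $\theta=1$ and any $c>c_\nu$: $|\mathcal B_n|\le(cn/\log n)^{n/2}$ and, for some $\delta>0$, $P\{D_n(\mathcal B_n)>n^{\delta-(\nu+1)/2}\}\to1$.
\item[(iii)] $\mathcal B_n$ has VC dimension less than $4n$ and $P\{D_n(\mathcal B_n)>n^{-1/3}/20\}\to1$.
\end{enumerate}}

When $d=1$ and $F$ is a mixture of a density and a discrete law, the same $\theta$ may be used in both theorems. Theorem 2 extends to vector means by taking sets which depend only on the first coordinate.

\section{Definitions used in the proof of Theorem 1}

Let $G$ and $\alpha$ be as in (S$_\theta$), fix $\theta_0\in(0,\theta)$, and put
\[
R=\exp(n^{1/2}),\qquad h=\lceil n/\log^2n\rceil,\qquad L=\lceil2(d+1)/\alpha\rceil .
\]
Throughout, $\ell$ is an integer with $\theta_0n\le\ell\le n$, and all bounds are uniform in $\ell$.

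\subsection{Definition of the kernel $K$ and the error $\Delta_f$}

Let $k_0$ be a real, even Schwartz function on $\mathbb R^d$ whose Fourier transform equals $1$ for $\|t\|\le1$ and $0$ for $\|t\|\ge2$. Put $K(dz)=R^dk_0(Rz)dz$. The total variation of $K$ does not depend on $n$, and $\chi_K(t)$ equals $1$ for $\|t\|\le R$ and $0$ for $\|t\|\ge2R$.

Let $\mathcal F$ be the class of Borel functions $f:\mathbb R^d\times\mathbb R^d\to[0,1]$ such that $f(y,y_0)=0$ when $\|y\|>2n^2$. For $f\in\mathcal F$ define
\[
\tilde f(y,y_0)=f(y,y_0)-\int f(y+z,y_0)K(dz),\qquad
\Delta_f=E\{\tilde f(n\bar X^*,n\bar X)\mid\mathcal X\}.
\]
Thus $|\tilde f|\le C$, and $\Delta_f$ is the error caused by smoothing the bootstrap distribution with $K$.

\subsection{Definition of the vectors $w_i$}

Draw $m$ independent resamples, with means $\bar X_1^*,\ldots,\bar X_m^*$. Let $N_{ji}$ be the number of times that index $i$ is selected in resample $j$, and put
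\[
w_i=(1,N_{1i},\ldots,N_{mi})^\top\in\mathbb Z^{m+1},
\]
with coordinates numbered $0,\ldots,m$. The array $W=(w_1,\ldots,w_n)$ is independent of $\mathcal X$. The $d\times(m+1)$ matrix $Y=\sum_iX_iw_i^\top$ has columns $Y_0=n\bar X$ and $Y_j=n\bar X_j^*$, so
\begin{equation}
\Delta_f^m=E\Big\{\prod_{j=1}^m\tilde f(Y_j,Y_0)\,\Big|\,\mathcal X\Big\}.
\label{replica}
\end{equation}

Let $P'$ refer to the model in which the $N_{ji}$ are independent Poisson variables with mean $1$. The true law of $W$ is obtained from $P'$ by conditioning on $\sum_iN_{ji}=n$ for every $j$. Hence, for an event $\Omega$ determined by $W$,
\begin{align}
P(\Omega)&\le(Cn^{1/2})^mP'(\Omega),\label{pois1}\\
P(\Omega)&\le(C\log n)^mP'(\Omega)\quad\text{if $\Omega$ depends only on }w_1,\ldots,w_{n-h}.\label{pois2}
\end{align}
For (\ref{pois2}), note that the likelihood ratio for the first $n-h$ counts of one resample is at most $\max_uP\{\mathrm{Po}(h)=u\}/P\{\mathrm{Po}(n)=n\}\le C(n/h)^{1/2}$, where $\mathrm{Po}(h)$ is Poisson with mean $h$.

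\subsection{Definition of the integral $E_\ell$}

Let $\zeta:\mathbb R^d\to[0,1]$ be smooth, equal to $1$ for $\|x\|\le1$ and to $0$ for $\|x\|\ge2$. Put $G_n(dx)=\zeta(x/n)G(dx)$. Then $\chi_{G_n}(t)=\int\chi_G(t+u/n)\check\zeta(u)du$ for a fixed Schwartz function $\check\zeta$. Since $1+\|t\|\le(1+\|t+u/n\|)(1+\|u\|)$, it follows that
\begin{equation}
|\chi_{G_n}(t)|\le C(1+\|t\|)^{-\alpha}.
\label{decay}
\end{equation}
Let $E_\ell$ denote integration of each of $X_1,\ldots,X_\ell$ with respect to the sub-probability measure $G_n$, while $X_{\ell+1},\ldots,X_n$ are held fixed at points of norm at most $n$.

Truncating $dF_0/dG$ at a high level gives a measure $F_1\le F$ of mass $\theta_1>\theta_0$ such that $F_1/\theta_1\le C_*G$, for a constant $C_*\ge1$. Mark each $X_i$ independently with probability $(dF_1/dF)(X_i)$, and let $\mathcal E_0$ be the event that at least $\theta_0n$ observations are marked. Its complement has exponentially small probability. Given the marks and the unmarked observations, the marked ones are IID with law $F_1/\theta_1$. So, for every non-negative symmetric function $Z$ of the sample,
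\begin{equation}
E\big(Z;\ \mathcal E_0,\ \max_i\|X_i\|\le n\big)\le C_*^n\sup E_\ell Z,
\label{dominate}
\end{equation}
where the supremum is over $\ell$ and the fixed points. If $F$ has polynomial decay we may take $G=F_1=F$, and then (\ref{dominate}) holds with $C_*=1$ and $\ell=n$.

\section{Linear relations among resamples}

Let $\mathcal A=\{a\in\mathbb R^{m+1}:|a_j|\ge1\text{ for }1\le j\le m\}$; there is no restriction on $a_0$. We call $W$ \emph{resonant} if there exists $a\in\mathcal A$ such that $|a^\top w_i|\le n^{-3}$ for all but at most $2h$ of the indices $i\le\ell$.

\medskip
\noindent\textbf{Proposition 1}. \textit{If $m\sim n/\{(\nu+1)\log n\}$, then}
\[
P(W\text{ is resonant})\le(2\pi m)^{-\ell/2}e^{o(n)}.
\]

As in Kahn, Koml\'os and Szemer\'edi (1995), we separate the relations according to how likely they are. Write $\rho(a,\delta)=P'(|a^\top w_1|\le\delta)$. The following lemma is proved first. Its part (a) is a Littlewood--Offord bound, obtained by the Fourier method of Hal\'asz (1977).

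\medskip
\noindent\textbf{Lemma 1}. \textit{For $m$ as in Proposition 1, the following hold uniformly in $a\in\mathcal A$.
\begin{enumerate}
\item[(a)] $\rho(a,n^{-1})\le\{1+o(1)\}(2\pi m)^{-1/2}$.
\item[(b)] If $\rho(a,n^{-3})>m^{-1/2}/\log n$, then all but at most $m/\log n$ of $a_1,\ldots,a_m$ lie in a union of at most $\log^3n$ disjoint intervals of length $2n^{-3}$.
\end{enumerate}}

\noindent\textbf{Proof of Lemma 1}. (a) Let $\omega$ be the symmetric triangular density on $[-n^{1/2},n^{1/2}]$. Its characteristic function is non-negative, and is $1-o(1)$ on $[-n^{-1},n^{-1}]$. Together with H\"older's inequality, this gives
\[
\{1-o(1)\}\rho(a,n^{-1})\le\int\omega(t)\prod_{j=1}^me^{\cos(a_jt)-1}dt
\le\max_{1\le j\le m}\int\omega(t)e^{m\{\cos(a_jt)-1\}}dt.
\]
The last exponential has period $p=2\pi/|a_j|\le2\pi$. Since $\omega$ is unimodal with maximum $n^{-1/2}$, we have $\sum_{k\in\mathbb Z}\omega(t+kp)\le p^{-1}+n^{-1/2}$. The last integral is therefore at most
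\[
(1+2\pi n^{-1/2})\frac1{2\pi}\int_{-\pi}^{\pi}e^{m(\cos t-1)}dt\sim(2\pi m)^{-1/2}.
\]

(b) We use the following inequality of Kesten (1969). If $k$ IID real variables each give probability at most $\beta\le1/2$ to every closed interval of a given length, then their sum gives probability at most $C\beta k^{-1/2}$ to every such interval, where $C$ is absolute.

Partition $\mathbb R$ into half-open intervals of length $2n^{-3}$. Call an interval full if it contains $a_j$ for at least $m/\log^3n$ indices $j\ge1$. There are at most $\log^3n$ full intervals. Suppose that the set $J$ of indices $j\geq 1$ for which $a_j$ is not in a full interval has size $m'>m/\log n$.

Under $P'$, the variable $\sum_{j\in J}a_jN_{j1}$ is a sum of $\mathrm{Po}(m')$ independent uniform draws from the list $(a_j)_{j\in J}$. For these draws and the length $2n^{-3}$ we may take $\beta=2/\log^2n$. The number of draws is less than $m'/2$ with probability at most $4/m'$. Conditioning on this number and on the counts outside $J$, we obtain
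\[
\rho(a,n^{-3})\le C(\log n)^{-2}(m')^{-1/2}+4/m'\le Cm^{-1/2}(\log n)^{-3/2},
\]
contrary to the hypothesis. \hfill$\square$

\medskip
\noindent\textbf{Proof of Proposition 1}. We begin with a sample compression argument, in the sense of Floyd and Warmuth (1995). Let $H\subseteq\mathbb R^{m+1}$ be a subspace of dimension $k$, let $\delta>0$, and let $I\subseteq\{1,\ldots,\ell-h\}$ have $\ell-3h$ elements. Call $a$ a \emph{solution} for $(H,\delta,I)$ if $a\in\mathcal A\cap H$ and $|a^\top w_i|\le\delta$ for all $i\in I$. Call a solution \emph{basic} if it is the only point of $H$ which satisfies some $k$ of the equations
\[
a_j=\pm1\quad(1\le j\le m),\qquad a^\top w_i=\pm\delta\quad(i\in I).
\]
The solutions with given signs of $a_1,\ldots,a_m$ form a polyhedron which contains no line. If it is non-empty it has a vertex. Hence a basic solution exists whenever a solution exists.

For $p\le1$, let $\Omega(H,\delta,p)$ be the event that for some $I$ there is a basic solution with $\rho(a,\delta)\le p$. There are at most $\binom n{2h}\binom{4n}{k}=e^{o(n)}$ choices of $I$ and of the $k$ equations. Each choice determines $a$ as a function of at most $k$ of the $w_i$, and under $P'$ the other $w_i$ are independent of these. Since $(C\log n)^m=e^{o(n)}$, inequality (\ref{pois2}) gives
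\begin{equation}
P\{\Omega(H,\delta,p)\}\le e^{o(n)}p^{\,\ell-3h-k},
\label{compress}
\end{equation}
uniformly in $H$, $\delta$ and $p$.

Now suppose that $W$ is resonant. Then for some $I$ there is a basic solution $a$ for $(\mathbb R^{m+1},n^{-3},I)$. There are two cases.

In the first case, $\rho(a,n^{-3})\le m^{-1/2}/\log n$. By (\ref{compress}) this has probability at most $m^{-\ell/2}(\log n)^{-\ell}e^{O(n)}$, which is less than $(2\pi m)^{-\ell/2}$ because $\ell\ge\theta_0n$.

In the second case Lemma 1(b) applies. In each of the intervals which it provides, replace all the $a_j$, $j\ge1$, lying in that interval by one of them. The resulting vector $a'$ belongs to $\mathcal A$. As $N_{ji}\le n$,
\[
|a'^\top w_i|\le n^{-3}(1+2mn)\le n^{-1},\qquad i\in I.
\]
Moreover $a'$ lies in the subspace $H$ defined by equality of the coordinates within each group. This subspace has dimension at most $1+\log^3n+m/\log n=O(h)$, and belongs to a fixed list of at most $(1+\log^3n)^m=e^{o(n)}$ subspaces. Thus there is a basic solution for $(H,n^{-1},I)$. By Lemma 1(a), $\Omega(H,n^{-1},p)$ occurs with $p=\{1+o(1)\}(2\pi m)^{-1/2}$. We sum (\ref{compress}) over the list, and note that $p^{-O(h)}=e^{o(n)}$. \hfill$\square$

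\medskip
We also need to know that the span of the $w_i$ does not depend too heavily on a few of them. Let $r(I)$ be the rank of $(w_i)_{i\in I}$. We call $I$, or the family $(w_i)_{i\in I}$, \emph{balanced} if
\[
|I\setminus I'|\ge L\{r(I)-r(I')\}\qquad\text{for all }I'\subseteq I.
\]
This is Edmonds' (1965) condition for the existence of $L$ disjoint bases, although we shall use it directly.

\medskip
\noindent\textbf{Lemma 2}. \textit{Let $m$ be any positive integer with $(L+1)(m+1)\le\ell/2$. With probability at least $1-\exp(-n^{3/2})$, there is a balanced set $I\subseteq\{1,\ldots,\ell\}$ with $|I|\ge\ell-h$ and $r(I)\ge m+1-h$.}

\medskip
\noindent\textbf{Proof of Lemma 2}. Choose $I\subseteq\{1,\ldots,\ell\}$ to maximize $|I|-Lr(I)$. Then $I$ is balanced. Comparison with $\{1,\ldots,\ell\}$ gives $\ell-|I|\le Lu$, where $u=m+1-r(I)$. So it suffices that $u\le h/L$.

If $u>h/L$, there are two disjoint sets of indices such that the vectors of the first span a subspace of codimension $u$, and those of the second, at least $\ell/2$ in number, lie in that subspace. There are at most $3^n$ choices of the two sets. On a subspace of codimension $u$, some $u$ coordinates are determined by the others, as observed by Odlyzko (1988). Under $P'$, at least $u-1$ of these coordinates of $w_i$ are Poisson, with largest atom $e^{-1}$. So $w_i$ lies in the subspace with probability at most $e^{1-u}$. By (\ref{pois1}),
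\[
P(u>h/L)\le(Cn^{1/2})^m3^n\exp\{-(h/L-1)\ell/2\}\le\exp(-n^{3/2}).
\]
This proves the lemma. \hfill$\square$

\section{A moment bound for the smoothing error}

The next result takes the place of condition (\ref{boundary}).

\medskip
\noindent\textbf{Proposition 2}. \textit{Let $m$ be even, with $m\sim n/\{(\nu+1)\log n\}$. Uniformly in $f\in\mathcal F$ and in the points held fixed by $E_\ell$,}
\[
E_\ell\Delta_f^m\le(2\pi m)^{-\ell/2}e^{o(n)}.
\]

The proof uses the following lemma. Spaces of matrices carry the Frobenius inner product and the associated Lebesgue measure.

\medskip
\noindent\textbf{Lemma 3}. \textit{Let $(w_i)_{i\in I}$ be any balanced family of at most $n$ integer vectors, with span $U$. Let $\mathcal U$ be the space of matrices with $d$ rows, each of which lies in $U$. Then}
\[
\int_{\mathcal U}\prod_{i\in I}(1+\|tw_i\|)^{-\alpha/2}dt\le C^n.
\]

\noindent\textbf{Proof of Lemma 3}. Fix $t$ and put $u_i=\log(1+\|tw_i\|)$. Run through $I$ in increasing order of $u_i$, keeping each vector which is not in the span of its predecessors. This gives a basis $(w_i)_{i\in I_0}$ of $U$. For $u\ge0$, the set $I'=\{i\in I:u_i\le u\}$ has rank $|I_0\cap I'|$, so
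\[
|\{i\in I:u_i>u\}|\ge L\,|\{i\in I_0:u_i>u\}|.
\]
Integrating over $u$ gives $\sum_Iu_i\ge L\sum_{I_0}u_i$. The integrand in the lemma is therefore at most
\[
\sum_{I_0}\ \prod_{i\in I_0}(1+\|tw_i\|)^{-d-1},
\]
where the sum is over all bases, of which there are at most $2^n$. For each basis, the Jacobian of $t\mapsto(tw_i)_{i\in I_0}$ is the Gram determinant of the basis raised to the power $d/2$. That determinant is a positive integer, so each term has integral at most $C^n$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Proposition 2}. By (\ref{replica}), $E_\ell\Delta_f^m$ is the expectation over $W$ of
\[
M(W)=E_\ell\prod_{j=1}^m\tilde f(Y_j,Y_0).
\]
We always have $|M(W)|\le C^m=e^{o(n)}$. By Proposition 1 and Lemma 2, it is enough to prove that $|M(W)|\le n^{-n}$ whenever $W$ is not resonant and has a set $I$ as in Lemma 2. Fix such $W$ and $I$, and define $U$ and $\mathcal U$ as in Lemma 3. Fix also the $X_i$ with $i\notin I$, all of norm at most $2n$, and put $y^\circ=\sum_{i\notin I}X_iw_i^\top$.

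We first move the smoothing from $f$ to the law of $Y$. Let $e_0,\ldots,e_m$ be the coordinate vectors, and put $J=\{1\le j\le m:e_j\in U\}$. Let $\sigma_0$ be the image of $G_n^{\otimes I}$ under $(x_i)\mapsto\sum_{i\in I}x_iw_i^\top$. For $j\in J$, let $\sigma_j$ be the image of $\delta_0-K$ under $z\mapsto ze_j^\top$, where $\delta_0$ is the unit mass at the origin. All these measures live on $\mathcal U$. Their convolution $\sigma$ satisfies
\begin{equation}
\chi_\sigma(t)=\prod_{i\in I}\chi_{G_n}(tw_i)\prod_{j\in J}\{1-\chi_K(t_j)\},\qquad t=(t_0,\ldots,t_m)\in\mathcal U.
\label{sigma}
\end{equation}
The integral of $\prod_j\tilde f(Y_j,Y_0)$ over $(X_i)_{i\in I}$ equals $\int\varphi(y^\circ+y)\sigma(dy)$, where
\[
\varphi(y)=\prod_{j\in J}f(y_j,y_0)\prod_{j\ge1,\ j\notin J}\tilde f(y_j,y_0),\qquad|\varphi|\le C^m.
\]
On the support of $\sigma$, the columns of $y^\circ+y$ outside $J$ have norm at most $2n^2$. Where $\varphi(y^\circ+y)\ne0$, so do the columns in $J$. The integral may therefore be restricted to a ball of radius $n^3$ in $\mathcal U$, whose volume is at most $(2n^3)^{d(m+1)}\le C^n$. By Fourier inversion,
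\begin{equation}
\Big|\int\varphi(y^\circ+y)\sigma(dy)\Big|\le C^n\int_{\mathcal U}|\chi_\sigma(t)|\,dt.
\label{invert}
\end{equation}

Next suppose that $\chi_\sigma(t)\ne0$, so that $\|t_j\|\ge R$ for every $j\in J$. A uniformly distributed unit vector $v\in\mathbb R^d$ satisfies $|v^\top t_j|<\|t_j\|/n$ with probability $O(1/n)$. Since $m=o(n)$, we can choose $v$ with $|v^\top t_j|\ge R/n$ for all $j\in J$.

Every $b\in U^\perp$ has $b_j=0$ for $j\in J$. For each $j\ge1$ outside $J$, the condition $b_j=0$ defines a proper subspace of $U^\perp$. So some $b\in U^\perp$ has $b_j\ne0$ for all such $j$. After multiplying $b$ by a large number,
\[
a=(n/R)\,t^\top v+b\in\mathcal A,\qquad\text{and}\qquad a^\top w_i=(n/R)\,v^\top tw_i\quad(i\in I).
\]
Since $W$ is not resonant and $|I|\ge\ell-h$, at least $h$ indices $i\in I$ have $|a^\top w_i|>n^{-3}$, and hence $\|tw_i\|>Rn^{-4}$. From (\ref{decay}) and (\ref{sigma}), for every $t\in\mathcal U$,
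\[
|\chi_\sigma(t)|\le C^n(Rn^{-4})^{-\alpha h/2}\prod_{i\in I}(1+\|tw_i\|)^{-\alpha/2}.
\]
We insert this in (\ref{invert}), apply Lemma 3, and integrate over the remaining $X_i$ with $i\le\ell$. The result is $|M(W)|\le C^n(Rn^{-4})^{-\alpha h/2}\le n^{-n}$. \hfill$\square$

\section{The sets $\mathcal E_1$ and $\mathcal E_2$}

This section follows Hall (1992) and Bhattacharya and Ghosh (1978). The point is that the sets defined here do not depend on the class $\mathcal B_n$.

Choose a $(d-q)\times d$ matrix $\Pi$ such that the map $\gamma_y(u)=(g(y+u;y),\Pi u)$ has a non-singular derivative at $u=0$ when $y=\mu$. Fix $\epsilon>0$, smaller than half the least eigenvalue of $V$, such that the following holds for $\|y-\mu\|\le\epsilon$. The map $\gamma_y$ is a diffeomorphism on $\|u\|\le\epsilon$, its image contains a fixed ball about $\gamma_y(0)=0$, and $\gamma_y$ and its inverse have uniformly bounded derivatives up to order $\nu+3$. Define
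\[
\mathcal E_1=\Big\{n^{-1}\sum_{i=1}^n\|X_i\|^s\le E\|X_1\|^s+1,\ \ \|\bar X-\mu\|\le\epsilon,\ \ \|\hat V-V\|\le\epsilon\Big\}.
\]
On $\mathcal E_1$ we have $\max_i\|X_i\|\le n$.

Theorem 9.10 of Bhattacharya and Rao (1976) compares the characteristic function of a normalized IID sum with that of its Edgeworth expansion with $s-3$ correction terms. It bounds each derivative of the difference, of order at most $s$, by $Cn^{-(s-2)/2}\exp(-\|t\|^2/C)$ for $\|t\|\le c'n^{1/2}$. The constants $C,c'>0$ depend only on $s$, $d$ and bounds for the $s$th moment and for the inverse covariance matrix. We apply this to the empirical distribution and absorb any terms beyond the $\nu$th. On $\mathcal E_1$ this gives
\begin{equation}
|\partial^\beta(\chi_Q-\chi_{\hat\Gamma})(t)|\le Cn^{-(\nu+1)/2}e^{-\|t\|^2/C},\qquad\|t\|\le c'n^{1/2},\quad|\beta|\le d+1.
\label{BR}
\end{equation}
By Cram\'er's condition, $\sup_{\|t\|\ge c'}|\chi_F(t)|=1-3\delta_1$ with $\delta_1>0$. Define
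\[
\mathcal E_2=\Big\{\sup_{c'\le\|t\|\le2R}|\hat\chi(t)|\le1-\delta_1\Big\},\qquad\mathcal E=\mathcal E_0\cap\mathcal E_1\cap\mathcal E_2.
\]

\noindent\textbf{Lemma 4}. \textit{We have $1-P(\mathcal E)=O(n^{-\lambda})$.}

\medskip
\noindent\textbf{Proof of Lemma 4}. The set $\mathcal E_0$ was dealt with in Section 3.3. The sample moments which define $\mathcal E_1$ are averages of variables with $2\lambda$ finite moments, so the inequalities of Rosenthal and Markov give $1-P(\mathcal E_1)=O(n^{-\lambda})$. On $\mathcal E_1$, the function $\hat\chi$ has a bounded Lipschitz constant. So $\mathcal E_2$ then holds provided that $|\hat\chi-\chi_F|\le\delta_1$ on a fixed net of $O(R^d)$ points. By Hoeffding's inequality, this fails with probability $O(R^de^{-n/C})$. \hfill$\square$

\medskip
For a Borel set $B\subseteq\mathbb R^q$, let $f_B\in\mathcal F$ be the indicator function of
\[
\{(y,y_0):\ n^{1/2}g(y/n;y_0/n)\in B,\ \|y\|\le2n^2\}.
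\]

\noindent\textbf{Lemma 5}. \textit{There is a constant $C_1$ such that, on $\mathcal E$ and for every Borel set $B$,}
\[
|P(T^*\in B\mid\mathcal X)-\hat\Psi(B)|\le|\Delta_{f_B}|+C_1n^{-(\nu+1)/2}.
\]
\textit{On $\mathcal E_1$, the density of $\hat\Psi$ is bounded in absolute value by $C\exp(-\|x\|^2/C)$.}

\medskip
\noindent\textbf{Proof of Lemma 5}. Let $K'$ be the image of $K$ under $z\mapsto n^{-1/2}z$. As $(1+\|x\|)^{-d-1}$ is integrable, Fourier inversion bounds the total variation of $Q*K'-\hat\Gamma$ by
\[
C\max_{|\beta|\le d+1}\int|\partial^\beta(\chi_Q\chi_{K'}-\chi_{\hat\Gamma})(t)|\,dt.
\]
For $\|t\|\le c'n^{1/2}$ we have $\chi_{K'}=1$, and (\ref{BR}) applies. Outside this ball, the contribution of $\chi_{\hat\Gamma}$ is exponentially small. So is that of $\chi_Q\chi_{K'}$: its derivatives there are at most $Cn^{d+1}(1-\delta_1)^{n-d-1}$, and they vanish for $\|t\|>2Rn^{1/2}$. Hence the total variation is at most $Cn^{-(\nu+1)/2}$.

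Put $\mathcal R(B)=\{x:n^{1/2}g(\bar X+n^{-1/2}x;\bar X)\in B\}$. On $\mathcal E$,
\[
P(T^*\in B\mid\mathcal X)-\Delta_{f_B}=\int f_B(n\bar X+n^{1/2}x,n\bar X)\,(Q*K')(dx),
\]
and the integrand is the indicator of $\mathcal R(B)$ when $\|x\|\le n$. So the right-hand side is $\hat\Gamma\{\mathcal R(B)\}+O(n^{-(\nu+1)/2})$, uniformly in $B$.

It remains to pass from $\hat\Gamma$ to $\hat\Psi$. Let $\eta$ be the inverse of $\gamma_{\bar X}$. For $0\le\xi\le n^{-1/2}$ and $\|z\|\le\log n$, put
\[
x(\xi,z)=\int_0^1\eta'(u\xi z)z\,du,
\]
which equals $\eta(\xi z)/\xi$ when $\xi>0$ and has norm between $\|z\|/C$ and $C\|z\|$. Put also
\[
\Xi(\xi,z)=|\det\eta'(\xi z)|\sum_{j=0}^\nu\xi^jP_j(-\phi_{0,\hat V}:\{\hat\kappa_r\})(x(\xi,z)).
\]
Substituting $x=x(n^{-1/2},z)$ and discarding a Gaussian tail, we get
\[
\hat\Gamma\{\mathcal R(B)\}=\int_{z\in B\times\mathbb R^{d-q},\ \|z\|\le\log n}\Xi(n^{-1/2},z)\,dz+O(n^{-\nu-1}).
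\]
The derivatives of $\Xi$ in $\xi$, up to order $\nu+1$, are bounded by $C\exp(-\|z\|^2/C)$. With total error $O(n^{-(\nu+1)/2})$, we may therefore replace $\Xi$ by its Taylor polynomial of degree $\nu$ at $\xi=0$ and drop the restriction on $\|z\|$. That Taylor polynomial is a normal density in $z$ times a polynomial in $z$ with bounded coefficients. Its marginal on the first $q$ coordinates is, by definition, the density of $\hat\Psi$. Both assertions follow. \hfill$\square$

\section{Proof of Theorem 1}

\subsection{Proof of parts (i) and (ii)}

Take $m$ as in Proposition 2, so that $n^{(\nu+1)m/2}=e^{n/2+o(n)}$. For a Borel set $B$, put
\[
p_B=P\big(\mathcal E,\ |\Delta_{f_B}|>n^{-(\nu+1)/2}\big).
\]
We bound $p_B$ by Markov's inequality, (\ref{dominate}) and Proposition 2.

In case (i), choose $\theta_0\in(c,\theta)$. Then, uniformly in $B$,
\[
p_B\le C^nm^{-\theta_0n/2}=n^{-\theta_0n/2+o(n)}.
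\]
In case (ii) we have $C_*=1$ and $\ell=n$, so, uniformly in $B$,
\[
p_B\le e^{n/2+o(n)}(2\pi m)^{-n/2}=(c_\nu n/\log n)^{-n/2}e^{o(n)}.
\]
In both cases $\sum_{B\in\mathcal B_n}p_B$ is exponentially small. Lemmas 4 and 5 now give (\ref{main}) for any $C_0\ge C_1+1$.

\subsection{Proof of part (iii)}

We now take $\theta_0=\theta/2$ and use more resamples, namely $m=\lfloor\theta_0n/\{4(L+1)\}\rfloor$. Put $b=\nu+4d+6$, and choose $c_*$ so that the VC dimension $v$ of $\mathcal B_n$ satisfies $v\le m/(2b)$. Let $\Lambda$ be the uniform distribution on the ball of radius $n$ about the origin of $\mathbb R^q$.

\medskip
\noindent\textit{Step 1: reduction to small sets.} By Haussler (1995), a class of VC dimension $v$ contains at most $e(v+1)(2e/\delta)^v$ sets whose pairwise symmetric differences have $\Lambda$-measure greater than $\delta$. Taking $\delta=n^{-b}$, we obtain a subclass $\mathcal B_n'$ with $|\mathcal B_n'|\le C^nn^{m/2}$, such that each $B\in\mathcal B_n$ differs from a member of $\mathcal B_n'$ by a set in
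\[
\mathcal D=\{B\triangle B':\ B,B'\in\mathcal B_n,\ \Lambda(B\triangle B')\le n^{-b}\}.
\]
Part (i) applies to $\mathcal B_n'$. On $\mathcal E$ we have $|\hat\Psi|(D)\le Cn^{q-b}$ for all $D\in\mathcal D$, by Lemma 5. Also $P(\|\bar X^*-\bar X\|>\epsilon\mid\mathcal X)\le Cn^{-s/2}$ on $\mathcal E$, by Rosenthal's inequality. Put
\[
Z=1\{\|\bar X-\mu\|\le\epsilon\}\ \sup_{D\in\mathcal D}P(T^*\in D,\ \|\bar X^*-\bar X\|\le\epsilon\mid\mathcal X).
\]
Then (\ref{main}) will follow, with $C_0=C_1+3$, once we show that
\begin{equation}
P(\mathcal E,\ Z>n^{-(\nu+1)/2})=O(n^{-\lambda}).
\label{Z}
\end{equation}

\noindent\textit{Step 2: comparison with independent points.} Write $T_j^*=n^{1/2}g(\bar X_j^*;\bar X)$. Let $\Omega$ be the event that $\|\bar X-\mu\|\le\epsilon$, that $\|\bar X_j^*-\bar X\|\le\epsilon$ for all $j\le m$, and that some $D\in\mathcal D$ contains $T_1^*,\ldots,T_m^*$. Then $Z^m\le P(\Omega\mid\mathcal X)$.

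Fix an array $W$ which has a set $I$ as in Lemma 2, and let $U$ be the corresponding span. Put $k=r(I)-1$, so that $m/2\le k\le m$. Coordinate $0$ does not vanish identically on $U$. Hence there is a set $J\subseteq\{1,\ldots,m\}$ of size $k$ such that projection onto the coordinates in $\{0\}\cup J$ maps $U$ bijectively onto $\mathbb R^{k+1}$. The projections of the $w_i$, $i\in I$, again form a balanced family of integer vectors. By (\ref{decay}), Lemma 3 and Fourier inversion, $(Y_j)_{j\in\{0\}\cup J}$ has a density bounded by $C^n$ under $E_\ell$.

On $\Omega$, the vector $Y_0$ lies in the ball $\|y_0-n\mu\|\le\epsilon n$, of volume at most $n^{2d}$. For each such $y_0$, consider the image of Lebesgue measure on $\|y-y_0\|\le\epsilon n$ under $y\mapsto n^{1/2}g(y/n;y_0/n)$. The diffeomorphism $\gamma_{y_0/n}$ shows that it has density at most $Cn^{d-q/2}$ and is supported within distance $Cn^{1/2}$ of the origin. It is therefore at most $n^{2d}\Lambda$. Consequently
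\[
E_\ell1_\Omega\le C^nn^{2d(m+1)}p,
\]
where $p$ is the probability that $k$ independent points with law $\Lambda$ lie in a common member of $\mathcal D$.

\medskip
\noindent\textit{Step 3: the bound for $p$.} We use the second sample of Vapnik and Chervonenkis (1971). Draw $k'=\lfloor n^b/2\rfloor$ further points from $\Lambda$. A given $D\in\mathcal D$ misses all of them with probability at least $1/2$. So, with probability at least $p/2$, some member of $\mathcal D$ cuts out exactly the first $k$ of the $k+k'$ points. By exchangeability, the same is true of any other $k$ of the points. By Sauer's lemma, $\mathcal D$ cuts out at most $(k+k'+1)^{2v}$ subsets. Thus
\[
p\le2(k+k'+1)^{2v}\binom{k+k'}{k}^{-1}\le2n^{2bv-(b-1)k}\le2n^{m-(b-1)m/2}.
\]
Since $(b-1)/2=(\nu+1)/2+2d+2$, averaging over $W$ and using Lemma 2 gives
\[
E_\ell Z^m\le C^nn^{-m-(\nu+1)m/2}+\exp(-n^{3/2}).
\]
By (\ref{dominate}) and Markov's inequality, the probability in (\ref{Z}) is at most $C^nn^{-m}$. As $m$ is proportional to $n$, this proves (\ref{Z}). \hfill$\square$

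\section{Proof of Theorem 2}

The examples exploit the almost periodicity of $\hat\chi$, as in Cs\"org\H{o} and Totik (1983). Here $\hat\Psi=\hat\Gamma$. We work on $\mathcal E_1$, whose probability tends to $1$ under (A) alone. On this set, $\tau=Q-\hat\Psi$ has total mass zero and bounded total variation, and $\chi_{\hat\Psi}(n^{1/2}t)$ is exponentially small uniformly in $t\ge1$.

Put $b=n^{\nu+1}$. For a finite set $\mathcal T\subset[1,\infty)$, let $\mathcal B(\mathcal T)$ consist of the sets
\[
B_{t,u}=\{x:\ n^{1/2}tx\in[0,2\pi u/b)+2\pi\mathbb Z\},\qquad t\in\mathcal T,\quad u=1,\ldots,b.
\]
With $B_{t,0}=\emptyset$, approximation by a step function gives
\[
\chi_\tau(n^{1/2}t)=\sum_{u=1}^be^{2\pi iu/b}\{\tau(B_{t,u})-\tau(B_{t,u-1})\}+O(1/b).
\]
We sum by parts, using $\tau(B_{t,0})=\tau(B_{t,b})=0$. Since $|\chi_Q(n^{1/2}t)|=|\hat\chi(t)|^n$, we obtain
\begin{equation}
2\pi D_n(\mathcal B(\mathcal T))\ge\max_{t\in\mathcal T}|\hat\chi(t)|^n-Cn^{-\nu-1}.
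\label{lower}
\end{equation}

\subsection{Proof of part (i)}

Choose $\theta'\in(\theta,c)$. There is a finite set of atoms of mass greater than $1-\theta'$, so with probability tending to $1$ the sample has at most $\theta'n$ distinct values. Put $k=\lceil2\pi n^{1/2}\rceil$, and let $\mathcal T$ be the set of positive integers up to $k^{\theta'n}$. Then $|\mathcal B(\mathcal T)|\le n^{cn/2}$.

By Dirichlet's theorem on simultaneous approximation, there is $t\in\mathcal T$ for which every $tX_i$ is within $2\pi/k\le n^{-1/2}$ of $2\pi\mathbb Z$. For this $t$ we have $|\hat\chi(t)|^n\ge\{1-1/(2n)\}^n\ge1/2$. Since $4\pi<13$, the result follows from (\ref{lower}).

\subsection{Proof of part (ii)}

Choose $0<\kappa<\nu+1$ with $2\pi/(e\kappa)<c$. Let $O$ be the open subset of the torus $(\mathbb R/2\pi\mathbb Z)^n$ given by
\[
O=\{z\in(-\pi,\pi)^n:\ \|z\|^2<\kappa\log n\}.
\]
A uniform point of the Euclidean ball $\|z\|^2<\kappa\log n$ has $E\sum_iz_i^4\le3(\kappa\log n)^2/n\to0$. So almost all the volume of this ball lies in the cube, and the Haar probability of $O$ is
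\[
v_n\sim\frac{(\pi\kappa\log n)^{n/2}}{(2\pi)^n\,\Gamma(n/2+1)}=\Big(\frac{e\kappa\log n}{2\pi n}\Big)^{n/2}e^{o(n)}.
\]
If $(tX_1,\ldots,tX_n)\in O$, then $|\hat\chi(t)|^n\ge\{1-\kappa\log n/(2n)\}^n\ge n^{-\kappa/2}/2$.

Let $\mathcal T$ consist of $\lceil n/v_n\rceil$ independent uniform points of $[1,A]$. Then $|\mathcal B(\mathcal T)|\le(cn/\log n)^{n/2}$. Since $F$ has no atoms, $X_1,\ldots,X_n$ are almost surely linearly independent over the rationals. By the Kronecker--Weyl theorem, the line $t\mapsto(tX_1,\ldots,tX_n)$ is then equidistributed on the torus. So, for fixed $n$ and $A\to\infty$, the probability that no $t\in\mathcal T$ gives a point of $O$ has upper limit at most $(1-v_n)^{n/v_n}\le e^{-n}$.

By Fubini's theorem, there is a non-random $\mathcal T$ for which this probability is at most $2e^{-n}$. Now (\ref{lower}) gives the result for any $0<\delta<(\nu+1-\kappa)/2$.

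\subsection{Proof of part (iii)}

Start with the class $\mathcal B$ given by part (i) for $c=6/5$, so that $|\mathcal B|\le n^{3n/5}$. Partition $[-n,n)$ into at most $n^{Cn}$ intervals, called cells, such that each cell is contained in or disjoint from each $B\in\mathcal B$. For each $B$, form $B^\flat$ by keeping each cell contained in $B$ with probability $p=n^{-1/3}$. All these choices are independent of one another and of the sample. Let $\mathcal B_n=\{B^\flat:B\in\mathcal B\}$.

If $\mathcal B_n$ shatters $4n$ points, then these lie in different cells, and $4^n$ different members of $\mathcal B_n$ contain the first $2n$ of them. This has probability at most
\[
(n^{Cn})^{2n}\big(n^{3n/5}p^{2n}\big)^{4^n}\to0.
\]

Now fix a sample in $\mathcal E_1$ for which some $B\in\mathcal B$ has $|\tau(B)|>1/13$. The mass of $|\tau|$ outside $[-n,n)$ is $o(1)$, so the mean of $\tau(B^\flat)$ has absolute value at least $p\{1/13-o(1)\}$. By the Berry--Esseen theorem, $|\tau(\text{cell})|\le Cn^{-1/2}$ for every cell. The variance of $\tau(B^\flat)$ is therefore at most $Cpn^{-1/2}=o(p^2)$. By Chebyshev's inequality, $D_n(\mathcal B_n)>p/20$ with joint probability tending to $1$. Fubini's theorem now provides non-random classes with both of the required properties. \hfill$\square$

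\section{Further discussion}

\noindent 1. Condition (S$_\theta$) cannot be replaced by Cram\'er's condition, even for a single set. Rudin (1960) constructed a law $F$ on $\mathbb R$ with $\chi_F(t)\to0$ whose support is compact and linearly independent over the rationals. The group $H$ generated by the support is $\sigma$-compact. It is free abelian, so it is not all of $\mathbb R$, and hence it is Lebesgue null by Steinhaus' theorem. For the sample mean, $T^*$ always lies in $B=\bigcup_nn^{-1/2}H$, so $D_n(\{B\})=1$.

\medskip
\noindent 2. Theorem 1 complements the theorems of Hall (1992) and Wood (2025), and does not contain them. They need only Cram\'er's condition, and (\ref{boundary}) allows some classes of infinite VC dimension, such as the convex sets when $q\ge2$. Wood also treats several samples. We have made no attempt to minimize the moment condition in (A).

\medskip
\noindent 3. Under (S$_\theta$), the expansion of $T=n^{1/2}g(\bar X;\mu)$ holds uniformly over all Borel sets (Bhattacharya and Ghosh, 1978). For a Studentized statistic, with $\hat\Sigma=I_q$, the two expansions differ by $O_p(n^{-1})$ in total variation. So the familiar second-order accuracy
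\[
\sup_{B\in\mathcal B_n}|P(T^*\in B\mid\mathcal X)-P(T\in B)|=O_p(n^{-1})
\]
holds for every sequence of classes in Theorem 1, however irregular the sets.

\medskip
\noindent 4. Two questions remain open. The first is the best constant in part (iii) of the theorems. The second is whether a particular non-linear statistic, such as the Studentized mean, tolerates more sets than Theorem 1 guarantees in general. The examples in Section 8 depend on the linearity of the mean.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bhattacharya, R.N. and Ghosh, J.K. (1978). On the validity of the formal Edgeworth expansion. \textit{Ann. Statist.} 6, 434--451.

Bhattacharya, R.N. and Rao, R.R. (1976). \textit{Normal Approximation and Asymptotic Expansions}. Wiley.

Cs\"org\H{o}, S. and Totik, V. (1983). On how long interval is the empirical characteristic function uniformly consistent? \textit{Acta Sci. Math. (Szeged)} 45, 141--149.

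Edmonds, J. (1965). Lehman's switching game and a theorem of Tutte and Nash-Williams. \textit{J. Res. Nat. Bur. Standards} 69B, 73--77.

Floyd, S. and Warmuth, M. (1995). Sample compression, learnability, and the Vapnik--Chervonenkis dimension. \textit{Machine Learning} 21, 269--304.

Hal\'asz, G. (1977). Estimates for the concentration function of combinatorial number theory and probability. \textit{Period. Math. Hungar.} 8, 197--211.

Hall, P. (1992). \textit{The Bootstrap and Edgeworth Expansion}. Springer.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \textit{J. Combin. Theory A} 69, 217--232.

Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. \textit{Ann. Math. Statist.} 23, 169--192.

Kahn, J., Koml\'os, J. and Szemer\'edi, E. (1995). On the probability that a random $\pm1$-matrix is singular. \textit{J. Amer. Math. Soc.} 8, 223--240.

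Kesten, H. (1969). A sharper form of the Doeblin--L\'evy--Kolmogorov--Rogozin inequality for concentration functions. \textit{Math. Scand.} 25, 133--144.

Koike, Y. (2024). High-dimensional bootstrap and asymptotic expansion. arXiv:2404.05006.

Odlyzko, A.M. (1988). On subspaces spanned by random selections of $\pm1$ vectors. \textit{J. Combin. Theory A} 47, 124--133.

Rudin, W. (1960). Fourier--Stieltjes transforms of measures on independent sets. \textit{Bull. Amer. Math. Soc.} 66, 199--202.

Singh, K. (1981). On the asymptotic accuracy of Efron's bootstrap. \textit{Ann. Statist.} 9, 1187--1195.

Song, K. (2018). A uniform-in-$P$ Edgeworth expansion under weak Cram\'er conditions. arXiv:1806.01431.

Stein, E.M. (1993). \textit{Harmonic Analysis}. Princeton University Press.

Vapnik, V.N. and Chervonenkis, A.Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. \textit{Theory Probab. Appl.} 16, 264--280.

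Wood, A.T.A. (2025). A multivariate generalization of Hall's Theorem for Edgeworth expansions of bootstrap distributions. arXiv preprint, December 2025.

Zhilova, M. (2020). New Edgeworth-type expansions with finite sample guarantees. arXiv:2006.03959.
\par}

\end{document}
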